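# How Online Learning Can Spend Most of Its Time at a Saddle Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online learning with a small constant step length in networks with interchangeable hidden units. Under boundedness and nondegeneracy conditions, the logarithm of the distance between two units is, to leading order, a weighted sum of the times spent near the critical points. With high probability, units that have approached each other at a local minimum can therefore separate only after an exponentially long time near saddle points.

For logistic networks with one hidden layer of at least two units and no biases, we construct a weight decay and an open set of training sets where this mechanism dominates the long run. The error has only one local minimum. Yet from every start where the units are not all equal, and for every small enough step length, more than any prescribed fraction of the time, short of all of it, is spent near a strict saddle point. The limiting distribution is a mixture of two Gaussians, with weights given by two Hessian eigenvalues.

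## 1 Introduction

A function $f(w,x)$ is to be fitted to a finite training set by repeatedly drawing a random pattern and taking a gradient step of length $\alpha$ on its error. This is *online learning*, or stochastic gradient descent with a constant step length.

Dahl [1] showed that near a nondegenerate local minimum, the rescaled parameter state approaches an Ornstein Uhlenbeck (O-U) process as $\alpha\to0$. He also mentions that the noise may carry the state out of poor local minima. This suggests a picture of the long run: Gaussian oscillation around local minima, rare jumps between them, and negligible time at saddle points.

The picture is correct when the noise is rich enough. Saddle points where the noise acts in an unstable direction are avoided, both with decreasing steps [2] and with small constant steps [3]. Azizian, Iutzeler, Malick and Mertikopoulos [4, 5] determined the long-run distribution and the time to reach a global minimum, on the exponential scale, when the noise covariance is positive definite everywhere. Without any noise, gradient descent from a random start also avoids strict saddle points [6]. One would expect a random start and the algorithm's own noise to be enough together.

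We show that they are not. In a network with two interchangeable hidden units, the noise covariance is never positive definite everywhere, because equal units receive equal gradients. The critical points with equal units are well known [7], and their stability is governed by a splitting matrix [8].

Suppose that the state rests at a local minimum $a$ with equal units for an exponentially long time. The distance between the units then becomes doubly exponentially small. If the noise next carries the state to a saddle point $b$ that is unstable only through splitting, it can stay there until this distance has been regained. The time at the saddle point is then proportional to the time at the minimum.

Theorem 1 makes this balance exact as $\alpha\to0$, under conditions A1–A3 below. Theorems 2 and 3 give criteria for it to affect the long run. In the case of two competing points, the limiting weight of $b$ is
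$$\frac{\kappa(a)}{\kappa(a)+|\kappa(b)|},$$
where $\kappa$ is the least splitting eigenvalue. Theorem 4 shows that this weight can be arbitrarily close to one on an open set of training sets for a logistic network, even though $a$ is the only local minimum.

Earlier work has shown that gradient noise can make a saddle point or a symmetric subspace locally attracting [9, 10, 11]. At a fixed nondegenerate saddle point, that requires a step length above a threshold. Our saddle point remains repelling, and the effect survives as $\alpha\to0$. The mechanism is related to on-off intermittency [12]. The principle that a persisting quantity has zero mean growth rate, and the drift argument in Theorem 2, come from population dynamics [13].

We do not claim that the effect is typical in applications. Our example uses strong weight decay and some very large targets, and we assume exact arithmetic throughout.

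## 2 Definitions

As in [1], the errors are
$$Err(i,w)=\tfrac12(f(w,x_i)-y_i)^2+\lambda w^Tw,\qquad Err(w)=\frac1N\sum_{i=1}^N Err(i,w),$$
and the algorithm is
$$w_{k+1}=w_k-\alpha\nabla Err(I_k,w_k),$$
with $I_k$ independent and uniform on $\{1,\dots,N\}$. We take $f$ to be smooth in $w$. For a function $F$ of the state, $\mathcal LF$ denotes the expected change of $F$ in one step, divided by $\alpha$.

Write $w=(\theta_1,\dots,\theta_q,\eta)$, where $q\ge2$, the vector $\theta_j\in\mathbf R^p$ holds the incoming and outgoing weights of unit $j$, and $\eta$ holds any other weights. We assume that $f$ is unchanged when the $\theta_j$ are permuted. Units $j$ and $l$ are *merged* if $\theta_j=\theta_l$. Merged units stay merged. Let
$$D(w)=\max_{j,l}|\theta_j-\theta_l|,\qquad M=\{w:D(w)=0\}.$$
At a point of $M$, all gradients lie in $M$. We call the process on $M$ the *merged network*.

Where two units $j\ne l$ are merged, their *splitting matrices* are the symmetric matrices
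$$S_i=(\nabla^2_{\theta_j\theta_j}-\nabla^2_{\theta_j\theta_l})Err(i,\cdot),\qquad S=\frac1N\sum_iS_i .$$
The eigenvalues of $S$ are eigenvalues of the Hessian of $Err$, with eigenvectors that move $\theta_j$ and $\theta_l$ in opposite directions.

In Sections 3–5 we assume the following.

**A1.** There is a compact set $Q$ with nonempty interior that the algorithm cannot leave when $\alpha$ is small. All initial states, stationary laws and critical points are taken in $Q$.

**A2.** The Hessian of $Err$ is invertible at each critical point. The critical points then form a finite set $\mathcal C$.

**A3.** If two units are merged at $c\in\mathcal C$, then $S(c)$ has simple eigenvalues $\kappa_1<\dots<\kappa_p$, with unit eigenvectors $u_1,\dots,u_p$. For each $s\ge2$, there is no vector $\ell$ such that $u_1^TS_i(c)u_s=\ell^T\nabla Err(i,c)$ for all $i$.

Condition A3 says that the noise can turn the direction of $\theta_j-\theta_l$. It is empty when $p=1$.

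Put $\kappa_{jl}(c)=\kappa_1$ if units $j,l$ are merged at $c$, and $\kappa_{jl}(c)=0$ otherwise. For $c\in M$ we write simply $\kappa(c)$. When some $\kappa_{jl}(c)$ is positive, let $\kappa_+$ be the least positive value. Let $\kappa_-$ be the maximum of $0$ and all the numbers $-\kappa_{jl}(c)$.

A *saddle point* is a critical point with a negative Hessian eigenvalue. It is *excited* if some $\nabla Err(i,c)$ has a nonzero component in a negative eigenspace.

Fix $r>0$ so that the closed balls of radius $r$ around the critical points are disjoint. Let $\langle F\rangle_K$ be the average of $F$ over steps $0,\dots,K-1$. Let $\rho_K(c)$ be the fraction of these steps with $|w_k-c|\le r$.

A statement about $K$ holds *after burn-in* if both of the following are true:

- Almost surely, it holds for all large $K$.
- The probability that it holds for all $K\ge\alpha^{-2}$ tends to one as $\alpha\to0$, uniformly in the initial state.

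The merged network *selects* $c$ if its stationary laws converge to the point mass at $c$ as $\alpha\to0$, uniformly over the choice of stationary law.

For fixed $\alpha$, almost surely every limit point of the empirical distributions of $w_k$ is a stationary law. This follows from the martingale law of large numbers, applied to a countable dense set of continuous functions.

## 3 The Ornstein Uhlenbeck process at a saddle point

Let $c$ be a local minimum of $Err$ on $M$. It is a critical point of $Err$, and may be a saddle point. Let $H$ be the Hessian at $c$, and $\Sigma$ the covariance of $\nabla Err(I_0,c)$.

The range of $\Sigma$ lies in $M$. The matrix $H$ preserves $M$ and is positive definite there. Hence the O-U equation
$$dX_t=-HX_t\,dt+\Sigma^{1/2}dB_t$$
has a stationary solution in $M$. Its distribution is that of a centered normal vector $Z_c\in M$ whose covariance solves $HC_c+C_cH=\Sigma$ on $M$.

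LEMMA 1 *Let $\mu_\alpha$ be stationary laws with $\mu_\alpha(|w-c|\le r)\to\pi$ along a sequence $\alpha\to0$. For bounded continuous $g$,*
$$\int_{|w-c|\le r}g\big((w-c)/\sqrt\alpha\big)\,d\mu_\alpha\to\pi\,Eg(Z_c).$$

Proof:

We have $\mathcal L\,Err=-|\nabla Err|^2+O(\alpha)$. Stationarity and A2 give $\int \mathrm{dist}(w,\mathcal C)^2d\mu_\alpha=O(\alpha)$. On the ball, the laws of $x=(w-c)/\sqrt\alpha$ thus have bounded second moments. Let $\nu$ be a limit point, which has mass $\pi$.

Take $F=\chi(w)e^{\mathrm i\xi^Tx}$, where $\chi$ is smooth, supported in the ball, and equal to one near $c$. Taylor expansion gives
$$\mathcal LF=F\cdot\big(-\mathrm i\xi^THx-\tfrac12\xi^T\Sigma\xi\big)+O\big(\sqrt\alpha+\mathrm{dist}(w,\mathcal C)^2/\sqrt\alpha\big).$$
So the characteristic function of $\nu$ satisfies
$$(H\xi)^T\nabla\hat\nu(\xi)=-\tfrac12\xi^T\Sigma\xi\,\hat\nu(\xi).$$
It is constant along each eigenvector of $H$ in $M^\perp$, so $\nu$ is carried by $M$. On $M$, the function $\hat\nu(\xi)e^{\xi^TC_c\xi/2}$ is constant along the curves $e^{-tH}\xi$, which tend to zero. It therefore equals $\pi$. ∎

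The lemma gives the shape of the limiting distribution near $c$. The weight $\pi$ is decided at distances from $M$ far too small for this scaling to detect.

## 4 Transformation

Fix two units $j\ne l$, and put $v=\theta_j-\theta_l$. The difference $(\nabla_{\theta_j}-\nabla_{\theta_l})Err(i,w)$ vanishes when $v=0$. It can therefore be written as $S_i(w)v$, where $S_i$ is a smooth matrix function that extends the splitting matrix. Consequently
$$v_{k+1}=(I-\alpha S_{I_k}(w_k))v_k. \tag{1}$$
For small $\alpha$, distinct units never become exactly equal. If the two units are merged at the start, we instead let $v_0$ be any nonzero vector and define $v_k$ by (1).

We transform $v$ into $\log|v|$ and the direction $e=v/|v|$. Then
$$\log|v_{k+1}|-\log|v_k|=-\alpha\,e_k^TS_{I_k}(w_k)e_k+O(\alpha^2). \tag{2}$$
The pair $(w_k,e_k)$ is a Markov chain, which we call the *transformed chain*. Its steps are $\alpha A_{I_k}(w_k,e_k)+O(\alpha^2)$, where
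$$A_i(w,e)=-\big(\nabla Err(i,w),\ S_i(w)e-(e^TS_i(w)e)e\big).$$
Let $A$ be the mean of the fields $A_i$.

If the units are merged at $c\in\mathcal C$, the equilibria of $A$ over $c$ are $(c,\pm u_s)$. The linearization is block triangular. Its eigenvalues are those of $-H$, together with $\kappa_s-\kappa_t$ for $t\ne s$. These equilibria are thus hyperbolic.

For $s\ge2$, *some $A_i(c,\pm u_s)$ lies outside the stable subspace*. Indeed, the stable subspace meets the invariant subspace $\{\delta w=0\}$ in the span of the $u_t$ with $t>s$. The functional $u_1^T\delta e$ therefore extends to a functional $\ell^T\delta w+u_1^T\delta e$ that vanishes on the stable subspace. By A3 it cannot vanish on every $A_i$.

## 5 Main results

We begin with two lemmas. Both apply to the original chain and to the transformed chain.

LEMMA 2 *Let $F$, which may depend on $\alpha$, be $O(\log(1/\alpha))$ and change by $O(\sqrt\alpha)$ in each step. For small $\alpha$, $|\langle\mathcal LF\rangle_K|\le\alpha^{1/4}$ after burn-in.*

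Proof:

The change of $F$ in $K$ steps is $\alpha K\langle\mathcal LF\rangle_K$ plus a martingale with increments $O(\sqrt\alpha)$. By Azuma's inequality, the martingale exceeds $\alpha^{5/4}K/2$ in absolute value with probability at most $2\exp(-c_1\alpha^{3/2}K)$, where $c_1>0$.

The sum of these bounds over $K\ge\alpha^{-2}$ is finite and tends to zero with $\alpha$. For such $K$, the change of $F$ is also less than $\alpha^{5/4}K/2$ in absolute value. The Borel–Cantelli lemma completes the proof. ∎

The next lemma is a form of the principle in [2, 3] that excited equilibria are avoided.

LEMMA 3 *Consider a hyperbolic equilibrium of the mean field at which some pattern field lies outside the stable subspace. Suppose that, for each compact subset of some punctured neighborhood, the fraction of steps spent there is $O(\alpha^{1/8})$ after burn-in. Then the fraction spent in a small neighborhood of the equilibrium is $O(\alpha^{1/8}\log(1/\alpha))$ after burn-in.*

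Proof:

Choose smooth coordinates in which the local stable manifold is $\{x=0\}$, where $x$ denotes the remaining coordinates. With a suitable inner product, the $x$-components of the fields satisfy
$$x\cdot A^x\ge c_1|x|^2,\qquad \frac1N\sum_i|A_i^x|^2\ge c_1$$
near the equilibrium, for some $c_1>0$.

Put $W=\Gamma\alpha+|x|^2$, where $\Gamma\ge1$. Its relative change in one step is $O(\sqrt\alpha)$. Using $\log(1+y)\ge y-y^2$ for small $y$, we get
$$\mathcal L\log W\ge\frac{(2c_1-C/\Gamma)|x|^2+c_1\alpha}{W}-O(\sqrt\alpha),$$
with $C$ independent of $\Gamma$. For a large fixed $\Gamma$ and small $\alpha$, this is at least a constant $c_2>0$.

Let $\chi\ge0$ be a smooth cutoff with small support, equal to one near the equilibrium. Then
$$\mathcal L(\chi\log W)\ge c_2\chi-C\log(1/\alpha)\,1_{\mathcal K},$$
where $\mathcal K$ is a compact subset of the punctured neighborhood. Now apply Lemma 2 to $\chi\log W$. ∎

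THEOREM 1 *Let $\epsilon>0$. For small $\alpha$, the following hold after burn-in.*

*(i) $\sum_c\rho_K(c)\ge1-\epsilon$, and $\rho_K(c)\le\epsilon$ for each excited saddle point $c$.*

*(ii) For each pair of units, the vector $v_k$ of Section 4 satisfies*
$$\left|\frac1{\alpha K}\log\frac{|v_K|}{|v_0|}+\sum_{c\in\mathcal C}\kappa_{jl}(c)\rho_K(c)\right|\le\epsilon .$$

Proof:

All estimates are understood after burn-in. Lemma 2 with $F=Err$ gives $\langle|\nabla Err|^2\rangle_K=O(\alpha^{1/4})$. Hence
$$\langle \mathrm{dist}(w,\mathcal C)\rangle_K=O(\alpha^{1/8}). \tag{3}$$
Together with Lemma 3, this proves (i).

Suppose that the two units are merged at $c$. Let $\chi(w)\ge0$ be a cutoff equal to one near $c$, whose support contains no other critical point. For $F=\frac12\chi(w)e^TS(c)e$ we have
$$\mathcal LF=-\chi(w)\,|S(c)e-(e^TS(c)e)e|^2+O(\mathrm{dist}(w,\mathcal C)+\alpha).$$
By Lemma 2 and (3), the average of the first term is $O(\alpha^{1/8})$. So Lemma 3 applies at $(c,\pm u_s)$ for each $s\ge2$. Apart from a fraction of the steps that vanishes with $\alpha$, the direction $e$ is therefore close to $\pm u_1$ whenever $w$ is close to $c$. Then $e^TS(w)e$ is close to $\kappa_{jl}(c)$.

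If the units are distinct at $c$, the process can approach $c$ only if they were distinct at the start. In that case $e$ is a continuous function of $w$ near $c$. Also $S(c)e=0$ at $c$, because $\nabla Err(c)=0$. Again $e^TS(w)e$ is close to $\kappa_{jl}(c)$.

Thus $\langle e^TS(w)e\rangle_K$ is within $\epsilon/2$ of $\sum_c\kappa_{jl}(c)\rho_K(c)$ for small $\alpha$. To obtain (ii), sum (2) and bound the martingale part as in Lemma 2. ∎

To apply the theorem to escape from a minimum, we need a standard bound on holding times. It holds equally for the merged network, with balls and minima taken in $M$.

LEMMA 4 *Let $c$ be a local minimum and the only critical point in a closed ball around it. Suppose that $Err-Err(c)\ge h>0$ on the boundary, and that in the ball*
$$\frac1N\sum_i|\nabla Err(i,w)|^2\le V,\qquad |\nabla Err(w)|\max_i|\nabla Err(i,w)|\le V.$$
*From a start in the ball with $Err-Err(c)\le h/2$, the process stays in the ball for $\exp(h/(4V\alpha))$ steps, with probability tending uniformly to one.*

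Proof:

Let $F=\exp((Err-Err(c))/(2V\alpha))$. Since $e^y\le1+y+y^2$ for $|y|\le1$, one step multiplies $F$ in expectation by at most
$$1-|\nabla Err|^2/(4V)+O(\alpha).$$
This exceeds one only where $|w-c|^2=O(\alpha)$, and there $F$ is bounded. By optional stopping, the probability of leaving within $K$ steps is at most $C(e^{h/(4V\alpha)}+K)e^{-h/(2V\alpha)}$. ∎

COROLLARY 1 *Let units $j,l$ be merged at a local minimum $a$. Fix a small $\delta>0$, start sufficiently near $a$ with $\theta_j\ne\theta_l$, and let $\tau$ be the first step with $|\theta_j-\theta_l|\ge\delta$. There is $\Delta>0$ such that for each $\epsilon>0$, with probability tending to one as $\alpha\to0$, either $\tau=\infty$, or*
$$\tau\ge e^{\Delta/\alpha}\qquad\text{and}\qquad\sum_{c\text{ saddle}}\rho_\tau(c)\ge\frac{\kappa_+}{\kappa_++\kappa_-}-\epsilon .$$

Proof:

Lemma 4 gives the bound on $\tau$, so Theorem 1 applies at $K=\tau$. Since $|v_\tau|\ge|v_0|$, we have $\sum_c\kappa_{jl}(c)\rho_\tau(c)\le o(1)$.

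For small $\delta$, the process stays away from critical points with $\theta_j\ne\theta_l$ until time $\tau$. By (3), these have $\rho_\tau(c)=o(1)$. The remaining local minima have $\kappa_{jl}\ge\kappa_+$, and all saddle points have $\kappa_{jl}\ge-\kappa_-$. The inequality follows. ∎

We now turn to the long run.

THEOREM 2 *Suppose that the merged network selects a point $b$ with $\kappa(b)<0$. For small $\alpha$ and every $w_0\notin M$, almost surely*
$$K^{-1}\log D(w_K)\to0.$$
*If also all local minima lie in $M$, then for each $\epsilon>0$ and small enough $\alpha$, almost surely*
$$\liminf_{K\to\infty}\sum_{c\text{ saddle}}\rho_K(c)\ge\frac{\kappa_+}{\kappa_++\kappa_-}-\epsilon .$$

Proof:

Fix a small $\alpha$, and start the transformed chain at any $(w,e)$ with $w\in M$. The limit points of the empirical distributions of $w_k$ are stationary laws of the merged network, so they are concentrated near $b$. Theorem 1 gives
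$$\liminf_K\frac1{\alpha K}\log\frac{|v_K|}{|v_0|}\ge|\kappa(b)|/2$$
almost surely. The quotients are bounded. By Fatou's lemma there is $n=n(w,e)$ with $E\log(|v_n|/|v_0|)\ge2$.

This expectation is continuous in $(w,e)$. By compactness, there are $\delta_\alpha>0$ and a bounded measurable choice of $n(w,e)$ such that, for each pair of units,
$$E\log(|v_n|/|v_0|)\ge1\qquad\text{when }D(w)<\delta_\alpha. \tag{4}$$

Now start outside $M$, and put $R_k=\log(\max_QD/D(w_k))\ge0$. Divide time into blocks. At the start of a block, choose a pair that attains $D$. If $D<\delta_\alpha$, the block has the length given by (4) for this pair. Otherwise it has length one.

The increments of $R$ over blocks are bounded, and have negative conditional mean in the first case. Let $Y_n$ be the martingale formed by centering these increments. Looking back to the last block that started with $D\ge\delta_\alpha$, or to time zero, we get
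$$R_K\le R_0+C(\alpha)+2\max_{n\le K}|Y_n|.$$
By Azuma's inequality, for each $\gamma>0$ there is $C(\alpha,\gamma)$, independent of the start, such that
$$P\big(R_K\le R_0+C(\alpha,\gamma)+\gamma K\text{ for all }K\big)\ge1-\gamma. \tag{5}$$
Hence $R_K/K\to0$ almost surely.

For the last statement, apply Theorem 1(ii) to a pair that attains $D(w_K)$. Then use $\kappa_{jl}\ge\kappa_+$ at the minima and $\kappa_{jl}\ge-\kappa_-$ at the saddle points. ∎

When two points compete, the weights can be found exactly.

THEOREM 3 *Suppose that $a\in M$ is the only local minimum, that $b$ is a local minimum on $M$ with $\kappa(b)<0$, and that all other critical points are excited. Suppose that the merged network selects $a$ or $b$. Put*
$$\pi_b=\begin{cases}\dfrac{\kappa(a)}{\kappa(a)+|\kappa(b)|}&\text{if it selects }b,\\[2mm]0&\text{if it selects }a,\end{cases}\qquad \pi_a=1-\pi_b .$$
*Let $g$ be bounded and continuous, and let $\epsilon>0$. For small $\alpha$, every $w_0\notin M$ and $c\in\{a,b\}$, almost surely*
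$$\limsup_{K\to\infty}\Big|\big\langle1_{|w-c|\le r}\,g\big((w-c)/\sqrt\alpha\big)\big\rangle_K-\pi_c\,Eg(Z_c)\Big|\le\epsilon .$$

Proof:

The limit points of the empirical distributions are stationary. By Lemma 1 it therefore suffices to treat $g=1$.

If the merged network selects $b$, Theorems 1 and 2 give
$$\rho_K(a)+\rho_K(b)\approx1,\qquad \kappa(a)\rho_K(a)+\kappa(b)\rho_K(b)\approx0$$
for large $K$, with errors that vanish with $\alpha$. These equations determine the weights.

Suppose that it selects $a$. The argument for (4) now gives an expectation at most $-1$ for each pair, as long as $D<\delta_\alpha$. Apply Azuma's inequality to each distinct pair, with its own blocks. If the initial $D$ is small enough, then with probability at least $1/2$ it stays below $\delta_\alpha$ and tends to zero.

On a small fixed ball around $a$, presenting the patterns $1,\dots,N$ in order gives the map $w-N\alpha\nabla Err(w)+O(\alpha^2)$, with the error measured in $C^1$. This map is a contraction of the ball into itself, and it preserves $M$. Its iterates therefore approach $M$ uniformly. So from each point of the ball, the probability that $D\to0$ is at least a positive constant depending on $\alpha$.

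Since $D$ is bounded and $\kappa(b)<0$, Theorem 1 and (3) show that this ball is visited infinitely often. By Lévy's zero-one law, $D\to0$ almost surely. The limit points of the empirical distributions are then stationary laws of the merged network, and are concentrated near $a$. ∎

The saddle point can also keep its weight when the step length decreases to zero.

COROLLARY 2 *In Theorem 3, suppose that the merged network selects $b$. There is a deterministic sequence of step lengths, decreasing to zero and with infinite sum, for which $\rho_K(b)\to\pi_b$ almost surely from every $w_0\notin M$.*

Proof:

We use step length $\alpha_n$ for $K_n$ steps in stage $n$. Choose $\alpha_n\downarrow0$ so that Theorem 1 with $\epsilon=1/n$ holds for all $K\ge\alpha_n^{-2}$ with probability at least $1-2^{-n}$.

All pairs have the same $\kappa$ at $a$, and likewise at $b$. On the event just described, the number of steps near $b$ among the first $K$ steps of the stage is therefore
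$$\pi_bK+O\big(K/n+\alpha_n^{-2}+(R'+R'')/\alpha_n\big), \tag{6}$$
where $R'$ and $R''$ are the values of $R$ before and after these steps.

Put $\gamma_n=2^{-n}\alpha_{n+1}$ and $C_n=C(\alpha_n,\gamma_n)$. Choose $K_n$ so that
$$\gamma_nK_n\ge n+C_n+C_{n+1}+\alpha_{n+1}^{-2}+K_1+\dots+K_{n-1}.$$
Almost surely, (6) and the event in (5) hold in all late stages.

As $R$ has bounded increments, it is $O(\gamma_nK_n)$ at the start of stage $n$. By (5), it is $O(\gamma_n(K_n+K))$ after $K\ge0$ steps of stage $n+1$. The error in (6) for that stage is thus $o(K_n+K)$. Since $K_1+\dots+K_n=o(K_{n+1})$, the claim follows. ∎

## 6 A logistic network

We now verify the hypotheses for the network
$$f(w,x)=\sum_{j=1}^q\beta_j\,\sigma(m_j^Tx),\qquad\sigma(t)=\frac1{1+e^{-t}},$$
where $x\in\mathbf R^d$ and all weights $\theta_j=(\beta_j,m_j)$ are trained. We first construct a model landscape, then realize it in the network, and finally choose the noise.

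LEMMA 5 *For $L>16q$ there is a smooth $\Psi$ such that*
$$U(s)=\sum_{j=1}^q\Psi(s_j)+\tfrac12\Big(\sum_{j=1}^qs_j^2\Big)^2$$
*has exactly three critical points. They are nondegenerate and lie on the diagonal, at $s_a<s_z<s_b$ in $(-3,3)$. The first is a local minimum with splitting eigenvalue $L+8q$. Along the diagonal, the second is a local maximum and the third a local minimum. The third has a negative splitting eigenvalue. This eigenvalue and the three positions do not depend on $L$. Outside $[-3,3]$, all that is required of $\Psi$ is $s\Psi'(s)>0$.*

Proof:

Fix $0<\delta<1/(2\sqrt q)$, and put $\Theta(t)=t+\delta^2-(t-1)^2$. Then $\Theta<2$, and $\Theta$ is negative at $1/4$ and at $4$. Choose $\Psi'$ smooth with these properties:

- $\Psi'(s)=L(s+2)+16q$ on $[-3,0]$, and $\Psi'(s)<0$ for $s<-3$.
- $\Psi'(s)=-2s\,\Theta(qs^2)$ when $s>0$ and $1/4\le qs^2\le4$.
- $\Psi'(s)>0$ at all other positive $s$.

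At a critical point, $\Psi'(s_j)+2ts_j=0$, where $t=\sum s_j^2$. No coordinate is zero. A negative coordinate equals $-(2L+16q)/(L+2t)$, while a positive one satisfies $\Theta(qs_j^2)=t$.

If both signs occurred, we would have $t<2$. A negative coordinate would then be below $-2$, which gives the contradiction $t>4$.

If all coordinates are negative, they are equal and solve $L(s+2)+16q+2qs^3=0$. The only root is $s_a=-2$.

If all are positive, put $t_j=qs_j^2$, so that $t$ is the mean of the $t_j$. Averaging $\Theta(t_j)=t$ shows that the mean of $(t_j-1)^2$ is $\delta^2$. Thus all $t_j$ lie in $(1/2,3/2)$, where $\Theta$ is strictly increasing. They are therefore equal, and $t=1\pm\delta$.

On the diagonal, the Hessian has the splitting eigenvalue $\Psi''+2t$ and the eigenvalue $\Psi''+6t$ along the diagonal. At $s_a$ these are $L+8q$ and $L+24q$. At the other two points they are $-4t\Theta'(t)<0$ and $8t(t-1)$. ∎

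We will use two simple facts about the network.

First, consider a function of the form
$$\lambda w^Tw-\sum_j\beta_jg(m_j)+\tfrac12\int f(w,x)^2\,dP(x). \tag{7}$$
At a critical point, the equations for $\beta$ give $2\lambda|\beta|^2\le\sum\beta_jg(m_j)$. The equations for $m_j$ then bound all critical points in terms of $q$, $\lambda$, $\sup|g|$, $\sup|\nabla g|$ and $\int|x|\,dP$. So perturbations that keep these quantities under control cannot bring in critical points from infinity.

Second, for $m\ne0$ the functions
$$\sigma(m^Tx),\qquad\sigma'(m^Tx)\,x^{(s)},\qquad\sigma''(m^Tx)\,x^{(s)}x^{(t)}\quad(s\le t) \tag{8}$$
are linearly independent, where $x^{(s)}$ are the coordinates of $x$. Indeed, along rays with $m^Tx\to-\infty$, each of $\sigma,\sigma',\sigma''$ is asymptotic to $e^{m^Tx}$. In a linear relation, the quadratic, linear and constant parts must therefore vanish in turn.

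For $w\in M$, let $\zeta(w)$ be the first coordinate of the common input weight $m$.

LEMMA 6 *For $\epsilon>0$ there are $\lambda>0$, an input $x_0$ and a finite sum $g(m)=\sum_l\gamma_l\sigma(m^Tx_l)$ such that*
$$\mathcal E(w)=\lambda w^Tw-\sum_j\beta_jg(m_j)+\tfrac12f(w,x_0)^2$$
*has exactly three critical points $a,z,b$. They are nondegenerate and lie in $M$, with $\beta_j>0$ and $0<\zeta(a)<\zeta(z)<\zeta(b)$. Their splitting matrices have simple eigenvalues. The point $a$ is a local minimum, $z$ has an unstable direction in $M$, and $b$ is a local minimum on $M$ with*
$$\kappa(b)<0,\qquad\frac{\kappa(a)}{\kappa(a)+|\kappa(b)|}>1-\epsilon .$$

Proof:

*Step 1: a smooth $g$ in dimension one.* Put $\omega=1/(2\lambda)$, $G=\omega g$, $\varphi(m)=\sigma(x_0m)$ and $T=\sum\beta_j\varphi(m_j)$. The critical point equations are
$$\beta_j=(G-\omega T\varphi)(m_j),\qquad \Xi(m_j,T)=0,$$
where
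$$\Xi(m,T)=m-(G-\omega T\varphi)(G'-\omega T\varphi').$$

Choose $x_0<0$ with $|x_0|\sigma(|x_0|)=1/2$. Then $\Phi(m)=\sqrt{1+m^2}\,\varphi(m)$ has a nondegenerate maximum at $m=1$. On a small closed interval $J$ around $1$ we can write
$$\Phi(m)=\Phi(1)-c_0s(m)^2,$$
where $s$ is an increasing smooth coordinate. Take $c_0>0$ so small that $[-3,3]$ lies in the interior of $s(J)$.

For $m\ge0$, define $G_0>0$ by $G_0(m)^2=2+2\int_1^m\Gamma(t)\,dt$. Here $\Gamma\ge0$ is smooth, and we require:

- $\Gamma(t)=t$ on $J$.
- $t<\Gamma(t)\le t+1/10$ to the left of $J$.
- $\Gamma(t)<t$ to the right of $J$, and $\Gamma(t)=0$ for $t\ge5/4$.

Extend $G_0$ by $G_0(-m)=2G_0(0)-G_0(m)$. It stays positive, since $G_0(0)^2\ge4/5$ and $G_0(\infty)^2\le41/16$. Thus $G_0'$ is even and compactly supported, and $G_0=\sqrt{1+m^2}$ on $J$. The function $m-G_0G_0'$ is negative to the left of $J$, zero on $J$, and positive to the right.

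Let $\psi=c_0^2\Psi(s)+q\Phi(1)c_0s^2$. Set $G=G_0+\omega G_1$, where $G_1=-\psi/G_0$ on $J$ and $G_1'$ is smooth, even and compactly supported. For small $\omega$, every critical point has $|T|\le T_0=q(\sup G_0+1)$. In this range of $T$, we have $\Xi=m-G_0G_0'+O(\omega)$ everywhere. On $J$,
$$\Xi/\omega=\psi'+T\Phi'+O(\omega)\quad\text{in }C^1. \tag{9}$$

Choose $|\Psi'|$ so large at the ends of $s(J)$ that $\psi'+T\Phi'$ is negative at the left end and positive at the right end, for all $|T|\le T_0$. By continuity, the term of order $\omega$ in $\Xi$ has the same sign as $m-G_0G_0'$ just outside $J$. Farther out, the latter term dominates. So for small $\omega$, all critical points have every $m_j$ in $J$.

The function $\mathcal E$ is a strictly convex quadratic in $\beta$. By (9), its minimum over $\beta$ converges in $C^2(J^q)$, up to additive constants, to
$$\sum_j\psi(m_j)+\tfrac12\Big(\sum_j\Phi(m_j)\Big)^2=c_0^2\,U\big(s(m_1),\dots,s(m_q)\big)+\text{const}.$$
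Lemma 5 now gives exactly three critical points, with the stated types. They lie in $M$, by local uniqueness and symmetry.

At each of them, the splitting matrix has determinant $4\lambda^2\partial_m\Xi$ and trace $2\lambda(1+G_0'^2+O(\omega))$. Hence
$$\kappa=\frac{c_0^2s'(m)^2}{1+G_0'(m)^2}\,\big(\Psi''(s)+2qs^2\big)+O(\omega).$$
Taking first $L$ large and then $\omega$ small gives the required ratio.

*Step 2: a finite sum.* The functions $m\mapsto\sigma'(mx)$, $x>0$, span a dense subspace of $C_0[0,\infty)$. To see this, let a finite signed measure annihilate them. Letting $x\to\infty$ shows that it has no atom at zero.

Apply $x\,d/dx$ and pass to logarithmic coordinates. The reflected measure then has zero convolution with $e^t\sigma''(e^t)$. This function decays exponentially at both ends, so its Fourier transform is analytic and has only isolated real zeros. The Fourier transform of the measure is continuous, so it vanishes identically.

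We can approximate a smooth function in $C^1(J)$ at the same time. Indeed, averaging over dilations with a smooth weight concentrated near one turns uniform convergence into convergence in $C^1(J)$. It changes the smooth target arbitrarily little, and the averaged approximants can be replaced by Riemann sums.

The input $x=0$ supplies constants. So for each $\delta>0$ there is a finite logistic sum $\tilde G$ with $\tilde G(0)=G(0)$, with $|\tilde G'-G'|\le\delta$ on $\mathbf R$, and with $|\tilde G''-G''|\le\delta$ on $J$.

Consider a critical point for $\tilde G$, and put $\bar m=\max_j|m_j|$. Then $|\beta|+|T|\le C(1+\delta\bar m)$. If $\bar m$ lies beyond the support of $G'$, the equation for the corresponding unit gives
$$\bar m\le C\delta(1+\delta\bar m)+C(1+\bar m)^2|\varphi'(\bar m)|.$$
Since $\varphi'$ decays exponentially, $\bar m$ stays bounded as $\delta\to0$. Thus for small $\delta$ there are still exactly three critical points, with the same properties.

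*Step 3: general $d$ and simple eigenvalues.* Place all inputs on the first coordinate axis. The other coordinates of the $m_j$ then enter only through the weight decay. They vanish at the critical points and contribute eigenvalues $2\lambda$, which exceed $\kappa(a)$.

By (8), we can add a small finite sum to $g$ that keeps its value and gradient at one of the critical points, while changing its Hessian there by any small symmetric matrix. The discriminant of the splitting matrix is a polynomial in this change. It is not identically zero, as large distinct diagonal entries show. Three successive small changes therefore make all the eigenvalues simple. ∎

THEOREM 4 *Let $q\ge2$, $d\ge1$ and $\epsilon>0$. There are $\lambda>0$, an integer $N$ and a nonempty open set of training sets in $(\mathbf R^d\times\mathbf R)^N$ for which the following hold.*

*(i) $Err$ has exactly three critical points, all nondegenerate: a global minimum $a$ and two saddle points $z$ and $b$.*

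*(ii) Every bounded set lies in a set $Q$ for which A1–A3 and the hypotheses of Theorem 3 hold. The merged network selects $b$, and $\pi_b>1-\epsilon$.*

*In particular, for every $w_0\notin M$ and every sufficiently small $\alpha$, almost surely*
$$\liminf_{K\to\infty}\rho_K(b)>1-\epsilon .$$

Proof:

*Boundedness.* We have $\beta^T\nabla_\beta Err(i,w)\ge2\lambda|\beta|^2-y_i^2/4$ and $|\nabla_\beta Err(i,w)|\le C(1+|\beta|)$. So every large ball in $\beta$ is invariant for small $\alpha$. On such a ball, $\nabla_{m_j}Err(i,w)$ differs from $2\lambda m_j$ by a bounded vector. A product of sufficiently large balls therefore satisfies A1.

*The training set.* Start from Lemma 6, and write $\phi(\theta,x)=\beta\sigma(m^Tx)$ for the output of one unit. At each critical point, the mixed $(\beta,m)$ block of the splitting matrix equals $-2\lambda m/\beta\ne0$. Every eigenvector thus has a nonzero $m$-part. By (8), there is a finite set $\mathcal X$ of inputs such that the vectors
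$$\big(\nabla\phi(\theta,x),\ u_1^T\nabla^2\phi(\theta,x)u_s\big),\qquad x\in\mathcal X, \tag{10}$$
span $\mathbf R^{d+2}$, for each of the three points and each $s\ge2$.

Let $\mathcal X_\Lambda$ consist of $(-\Lambda,0,\dots,0)$ and its translates by the $d$ coordinate unit vectors. We use the following patterns:

- One pattern $(x_l,N\gamma_l)$ for each term of $g$.
- Two patterns $(x,\pm1)$ for each $x\in\mathcal X$.
- Two patterns $(x,\pm Y)$ for each $x\in\mathcal X_\Lambda$.
- Enough copies of $(x_0,0)$ to make the total $N$.

We will choose $\Lambda$, then $N$, and then $Y$ large.

Up to an additive constant, $Err$ does not depend on $Y$. It has the form (7), and it converges to $\mathcal E$ in $C^2$ on compact sets as $N\to\infty$. For large $N$ it inherits the conclusions of Lemma 6. As $Err$ tends to infinity with $|w|$, its only local minimum is global. This proves (i), A2 and the inequality for the eigenvalues.

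Taking differences between the patterns $(x,\pm1)$ and using (10), we see that the vectors $(\nabla Err(i,c),u_1^TS_i(c)u_s)$ span $M\times\mathbf R$. This proves A3, and shows that $z$ is excited.

*The merged network selects $b$.* We now work in $M$. Choose $r_1>0$ so small that the Hessian on $M$ is positive definite within distance $3r_1$ of $b$. Let $b'$ be the point at distance $2r_1$ from $b$ in the direction of decreasing $\zeta$, and let $\mathcal B$ be the ball of radius $r_1$ around $b$. For small $r_1$, there are $\zeta_1<\zeta_2$ such that $0<\zeta\le\zeta_1$ on the segment from $a$ to $b'$, while $\zeta\ge\zeta_2$ on $\mathcal B$.

On these sets, for $x\in\mathcal X_\Lambda$,
$$\nabla\phi=\sigma(m^Tx)\,\big(1,\ \beta(1-\sigma(m^Tx))x\big),$$
and $\sigma(m^Tx)$ is of exact order $e^{-\Lambda\zeta}$. The matrix with rows $(1,\beta x)$, $x\in\mathcal X_\Lambda$, has an inverse of norm $O(\Lambda)$. So the gradient covariance on the segment is at least $V_-I$, and for large $Y$ Lemma 4 applies on $\mathcal B$ with $V=V_+$, where
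$$V_-=c_1\frac{Y^2}{N}\Lambda^{-2}e^{-2\Lambda\zeta_1},\qquad V_+=c_2\frac{Y^2}{N}\Lambda^2e^{-2\Lambda\zeta_2}.$$
The positive constants $c_1,c_2$, and the barrier $h$ in Lemma 4, can be chosen independently of the large parameters. In particular, $V_-/V_+\to\infty$ as $\Lambda\to\infty$.

Let $\mathcal B'$ be the part of $\mathcal B$ where $Err-Err(b)\le h/2$. Let $\xi(t)$, $0\le t\le t_1$, follow the segment from $a$ to $b'$ in unit time, and then follow the gradient flow into the interior of $\mathcal B'$. Along the segment, change the probability of pattern $i$ at time $t=\alpha k$ to
$$\frac1N\Big(1-\big(\nabla Err(i,\xi)-\nabla Err(\xi)\big)^T\Sigma(\xi)^{-1}\big(\dot\xi+\nabla Err(\xi)\big)\Big),$$
where $\Sigma(\xi)$ is the gradient covariance on $M$. The correction is $O(1/Y)$, so these are positive probabilities for large $Y$. The mean step at $\xi$ becomes $\alpha\dot\xi$, and the relative entropy per step is at most $|\dot\xi+\nabla Err(\xi)|^2/V_-$.

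Start the changed process in a small enough ball $\mathcal A$ around $a$. By Doob's and Gronwall's inequalities, it lies in $\mathcal B'$ after $K_1=\lceil t_1/\alpha\rceil$ steps, with probability tending to one. For any event $\mathcal G$ and changed law $P'$ with relative entropy $\mathcal H$, we have
$$\log P(\mathcal G)\ge-(\mathcal H+\log2)/P'(\mathcal G).$$
So the original process goes from $\mathcal A$ to $\mathcal B'$ in $K_1$ steps with probability at least $\exp(-c_3/(V_-\alpha))$. The constant $c_3$ is also independent of the large parameters.

Run the merged network in a stationary law $\nu$, and divide $K$ steps into windows of length $K_1$. Count the windows that start in $\mathcal A$ and end in $\mathcal B'$. The expected count is at least
$$\lfloor K/K_1\rfloor\,\nu(\mathcal A)\,e^{-c_3/(V_-\alpha)}.$$
By Lemma 4, each such window is followed, with conditional probability at least $1/2$, by $K_2=\lfloor e^{h/(4V_+\alpha)}\rfloor$ steps in $\mathcal B$. These stretches are disjoint, so the expected count is at most $2(K/K_2+1)$. Letting $K\to\infty$ gives
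$$\nu(\mathcal A)\le4K_1\exp\Big(\frac1\alpha\Big(\frac{c_3}{V_-}-\frac h{4V_+}\Big)\Big).$$
Choose $\Lambda$ so that $V_-/V_+>4c_3/h$. Then $\nu(\mathcal A)\to0$ as $\alpha\to0$. By (3) and Theorem 1(i), the mass away from $a$ and $b$ also tends to zero. Hence the merged network selects $b$.

*Openness.* Under a small change of the training set, the three critical points persist and remain in $M$, and no others appear. The spanning properties persist, as do the bounds $V_\pm$, up to factors arbitrarily close to one. All the strict inequalities used above therefore remain true. This proves (ii) on an open set, and the last statement follows from Theorem 3. ∎
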